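# The Labeling Trick Theorem as a Chain of Renamings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the main theorem on the labeling trick (Zhang et al., 2021; Wang, Li, and Zhang, 2025). It states that a graph neural network (GNN) that identifies nodes up to isomorphism also identifies node sets up to isomorphism, once the target set is labeled. We prove it by observing that the labeling, the GNN and the aggregation only rename their inputs. Once the names are removed, what remains is to erase one coordinate. This treats both directions of the theorem together and uses a strictly weaker hypothesis than the published proof. The same argument gives the poset, subset and hypergraph versions. We also shorten the proof of the companion theorem for 1-WL-GNNs and raise its bound from $\omega(n^{2\epsilon})$ to $n^{2-o(1)}$.

## 1. Introduction

A GNN outputs one vector per node, whereas link, hyperedge and subgraph prediction need one vector per node set. Pooling node vectors can lose information. In a four-cycle, for example, symmetry forces all nodes to share a vector, so pooling confuses an adjacent pair with an opposite pair. The *labeling trick* marks the target nodes before running the GNN. A node of the adjacent pair then has a marked neighbor, and a node of the opposite pair does not.

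The main theorem of Wang et al. (2025, Section 4.3), first proved by Zhang et al. (2021, Theorem 1), says that this remedy is complete. With a node-most-expressive GNN and injective pooling, two targets get the same representation exactly when they are isomorphic. The published proof follows a permutation through the model twice, once from the output to the input and once in reverse. Further proofs of the same kind handle posets and two forms of subset labeling.

We instead compute the output of the model. Up to a one-to-one renaming, it is the multiset of isomorphism classes of the triples (target node, target set, graph). This description mentions neither labels nor a network, and the theorem can be read from it.

The published proof is already short and elementary, so the simplification is modest. It saves work in three ways:

1. Each stage of the model is examined once, since a renaming preserves both equality and inequality.
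2. The target-nodes-distinguishing axiom, which ranges over two graphs and a permutation, is used only for one graph and the identity permutation.
3. The poset theorem needs no separate proof, and the two subset theorems need only a new final step.

No result from the earlier papers is used.

## 2. Preliminaries

This section recalls *orbits* and *structural representations*.

### 2.1 Permutations and Orbits

A graph on the nodes $\{1,\dots,n\}$ is a tensor $A\in\mathbb R^{n\times n\times k}$, with node features on the diagonal and adjacency and edge features off it. Graphs may be directed. A permutation $\pi\in\Pi_n$ acts on graphs by $\pi(A)_{\pi(i),\pi(j),:}=A_{i,j,:}$, on node sets elementwise, and on tuples componentwise.

**Definition 1.** The **orbit** of $x$ is $[x]=\{\pi(x)\mid\pi\in\Pi_n\}$. We call $x$ and $x'$ **isomorphic**, written $x\simeq x'$, if $[x]=[x']$.

For example, $[i,S,A]$ consists of the triples $(\pi(i),\pi(S),\pi(A))$. Distinct orbits are disjoint, and $(S,A)\simeq(S',A')$ means that one permutation carries $S'$ to $S$ and $A'$ to $A$.

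### 2.2 Structural Representations

For functions $f,g$ with a common domain, write $f\leftrightarrow g$ if
$$f(x)=f(x')\iff g(x)=g(x')\qquad\text{for all }x,x'.$$
Equivalently, $f$ is obtained from $g$ by a one-to-one **renaming** of its values. This relation is transitive. Applying a renaming to every member of a multiset gives a renaming of multisets.

**Definition 2.** A function $\Gamma$ is a **structural representation** if $\Gamma(S,A)\leftrightarrow[S,A]$. A GNN, with its parameters fixed, is **node-most-expressive (NME)** if $\mathrm{GNN}(i,B)\leftrightarrow[i,B]$, where $B$ ranges over graphs and $i$ over their nodes.

These are the definitions of Wang et al. (2025) in orbit notation. As in that paper, an aggregation function AGG takes a multiset, written $\{\!\{\cdot\}\!\}$. The proofs are unchanged if it takes a set.

## 3. Labeling Trick for Set

### 3.1 Definition of Set Labeling Trick

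A *labeling* assigns to a target $S$ in a graph $A$ a tensor $L(S,A)\in\mathbb R^{n\times n\times d}$. Appending its channels to those of $A$ gives the labeled graph $A^{(S)}$.

**Definition 3** (Zhang et al., 2021)**.** A labeling is a **set labeling trick** if the following hold for all $S,A,S',A',\pi$.

- **(D)** *Target-nodes-distinguishing:* $L(S,A)=\pi(L(S',A'))\Rightarrow S=\pi(S')$.
- **(E)** *Permutation equivariance:* $L(\pi(S),\pi(A))=\pi(L(S,A))$.

The basic example is the zero-one labeling, which gives node $i$ the label $\mathbf 1[i\in S]$. We use (D) only with $A'=A$ and $\pi$ the identity:

- **(I)** *Injectivity:* $L(S,A)=L(S',A)\Rightarrow S=S'$.

This is strictly weaker than (D), even when (E) holds. The node labels $\deg(i)+\mathbf 1[i\in S]$ satisfy (E) and (I). Now take four nodes, the single edge $\{1,2\}$, and $S=\{3,4\}$. Every label equals $1$, so swapping nodes $1$ and $3$ preserves the labels but not $S$. Hence (D) fails.

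### 3.2 Expressivity

All proofs are in Appendix A. For a node set $S$ in a graph $B$, put
$$\mathrm{GNN}(S,B)=\mathrm{AGG}\big(\{\!\{\mathrm{GNN}(i,B)\mid i\in S\}\!\}\big).$$

**Theorem 4 (Main theorem).** *Let the GNN be NME and let AGG be injective. Let $L$ be any set labeling trick, or more generally any labeling satisfying (E) and (I). For all graphs $A,A'$ and nonempty node sets $S,S'$ in them,*
$$\mathrm{GNN}(S,A^{(S)})=\mathrm{GNN}(S',A'^{(S')})\iff(S,A)\simeq(S',A').$$

The proof is the chain
$$
\mathrm{GNN}(S,A^{(S)})
\;\overset{1}{\longleftrightarrow}\;\{\!\{[i,A^{(S)}]\mid i\in S\}\!\}
\;\overset{2}{\longleftrightarrow}\;\{\!\{[i,S,A]\mid i\in S\}\!\}
\;\overset{3}{\longleftrightarrow}\;[S,A].
\tag{$*$}
$$
Step 1 removes the network, Step 2 removes the labels, and Step 3 erases $i$.

Nonemptiness is implicit in the original statement. If both sets are empty, the outputs agree for all $A,A'$, so the equivalence is false. If exactly one is empty, both sides fail and the equivalence holds trivially.

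Practical GNNs are not NME, so Zhang et al. (2021) supplement their theorem with a count of the links on which labeling helps a 1-WL-GNN. Let $c_0(v)$ be the input feature of $v$, and define the 1-WL colors by
$$c_{t+1}(v)=\big(c_t(v),\{\!\{c_t(x)\mid x\in N(v)\}\!\}\big).$$
An *$h$-layer 1-WL-GNN* outputs a renaming of $c_h$. A *link* is any pair of distinct nodes.

**Theorem 5.** *Fix $h\ge1$. Consider a simple undirected graph with $n$ nodes, no attributes, and all degrees between $1$ and $(\log n)^{1/(2h+2)}$. It has at least $n^{2-o(1)}$ pairs of non-isomorphic links $\{u,w\},\{v,w\}$ such that an $h$-layer 1-WL-GNN represents $u$ and $v$ identically without labels, and differently under the zero-one labelings of their respective links.*

Wang et al. (2025) state the bound $\omega(n^{2\epsilon})$ for a constant $\epsilon<1$ and degrees at most $((1-\epsilon)\log n)^{1/(2h+2)}$. Theorem 5 gives that bound for every constant $\epsilon\in(0,1)$.

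## 4. Labeling Trick for Poset

A target such as a directed link carries an order. Let $S=(U,\le_S)$ be a poset of nodes, and let $i\in S$ mean $i\in U$. Permutations act on both $U$ and $\le_S$. A *poset labeling trick* is a labeling satisfying (D) and (E) for these targets.

**Theorem 6.** *Theorem 4 holds with node sets replaced by the members of any permutation-closed family of nonempty node posets.*

For the family of all posets, the labels $L(S,A)_{i,j}=\mathbf 1[i\le_S j]$ satisfy the hypotheses. For linear orders, it suffices to label each target node by its rank and all other nodes by $0$.

Node labels alone cannot satisfy the hypotheses for all posets. In the edgeless graph on four nodes, let $S$ have the strict relations $1<2$ and $3<4$. The permutation $(1\,3)(2\,4)$ fixes $(S,A)$, so (E) gives nodes $2$ and $4$ equal labels. Swapping just these two nodes then gives a different poset with the same labels, contradicting (I). In particular, the Hasse embedding labels of Wang et al. (2025, Section 5.1) meet the hypotheses only on restricted families.

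## 5. Subset Labeling Trick

Here only a subset $P\subseteq S$ is labeled, and the model outputs $\mathrm{GNN}(S,A^{(P)})$. The *one-head* routine uses a single $P$, while *subset pooling* aggregates over all $P$ of a given size.

**Theorem 7.** *Let the GNN be NME, let AGG be injective, and let $L$ satisfy (E) and (I). For nonempty $S$, and $P\subseteq S$ with $|P|=|S|-1$,*

*(a)* $\mathrm{GNN}(S,A^{(P)})\leftrightarrow[P,S,A]$;

*(b)* $\mathrm{AGG}\big(\{\!\{\mathrm{GNN}(S,A^{(P)})\mid P\subseteq S,\ |P|=|S|-1\}\!\}\big)\leftrightarrow[S,A]$.

Part (b) is the subset pooling theorem of Wang et al. (2025, Section 6.3). Their one-head theorem says that non-isomorphic targets are separated for every choice of subsets. It follows from (a), because $[P,S,A]$ determines $[S,A]$.

## 6. Labeling Trick for Hypergraph

An isomorphism of hypergraphs is a pair of bijections, one on nodes and one on hyperedges, that preserves incidence and features. We write $(S,H)\simeq(S',H')$ if some isomorphism also matches the targets. The *incidence graph* $IG_H$ has a vertex for each node and each hyperedge, and an edge for each incidence. Each vertex keeps its features and gets a bit recording whether it is a node or a hyperedge.

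**Corollary 8.** *Under the hypotheses of Theorem 4 or Theorem 6,*
$$\mathrm{GNN}(S,IG_H^{(S)})=\mathrm{GNN}(S',IG_{H'}^{(S')})\iff(S,H)\simeq(S',H').$$

## 7. Related Work

Target-dependent labels appear in SEAL (Zhang and Chen, 2018) and distance encoding (Li et al., 2020). Zhang et al. (2021) axiomatized them and proved the main theorem. The poset, subset and hypergraph versions are due to Wang et al. (2025). Lachi et al. (2025) compare the expressivity of practical link models.

The only earlier proof of the main theorem that we know is that of Zhang et al., reproduced by Wang et al. (2025, Appendix A.2), and ours shares ingredients with it. That proof already recovers the isomorphism from one matched pair of nodes, which corresponds to our use of one member in Step 3. Step 2 is a rooted form, under a weaker hypothesis, of their proposition that labeling preserves and reflects isomorphism. Wang et al. also use the relation $\leftrightarrow$, for comparing WL tests.

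Viewing a most expressive representation as a name for an orbit is due, in this setting, to Srinivasan and Ribeiro (2020). They also note that the most expressive node representations together determine a graph up to isomorphism. In statistics, such a name is called a maximal invariant (Lehmann, 1959). Our contribution is the factorization $(*)$, the replacement of (D) by (I), and the reuse of $(*)$ for the variants.

Theorem 5 keeps two ideas from Zhang et al. (2021): the pigeonhole principle and a labeled neighbor. We count colors rather than padded subgraphs. We also choose $w$ before $v$, which removes the need to partition nodes by their neighborhoods.

## 8. Conclusions

With an NME GNN and injective pooling, the labeling trick computes a name for $\{\!\{[i,S,A]\mid i\in S\}\!\}$. The main theorem follows because this multiset carries the same information as $[S,A]$. The labeling only has to be equivariant and, within each graph, injective.

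## Appendix A. Proofs

### A.1 Proof of Theorems 4 and 6

Both theorems assert that $\mathrm{GNN}(S,A^{(S)})\leftrightarrow[S,A]$. We check the three steps of $(*)$.

**Step 1.** AGG is injective, and the NME GNN renames the orbits $[i,A^{(S)}]$.

**Step 2.** The map $(i,S,A)\mapsto(i,A^{(S)})$ is injective by (I), since $A^{(S)}$ contains $A$ and $L(S,A)$. By (E), it sends each orbit onto an orbit. It therefore renames orbits.

**Step 3.** Permuting $(S,A)$ leaves $\{\!\{[i,S,A]\mid i\in S\}\!\}$ unchanged, since $[\pi(i),\pi(S),\pi(A)]=[i,S,A]$. Erasing the first coordinate in any member of this nonempty multiset recovers $[S,A]$. ∎

### A.2 Proof of Theorem 5

Let $\Delta$ be the maximum degree, and let $K_t$ be the number of colors in the unlabeled graph after $t$ rounds. A new color consists of an old color and at most $\Delta$ others, so
$$K_{t+1}+1\le K_t(K_t+1)^{\Delta}+1\le(K_t+1)^{\Delta+1}.$$
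As $K_0=1$, we get $\log_2K_h\le(\Delta+1)^h\le2^h\sqrt{\log n}$. Some color class $C$ of $c_h$ therefore has $|C|\ge n/K_h=n^{1-o(1)}$.

Choose $u\in C$, then a neighbor $w$ of $u$, then $v\in C\setminus(N(w)\cup\{w\})$. There are at least $|C|(|C|-\Delta-1)=n^{2-o(1)}$ choices. The link $\{u,w\}$ is an edge and $\{v,w\}$ is not. Hence the two links are non-isomorphic, and different choices give different pairs of links.

Without labels, $c_h(u)=c_h(v)$. When $\{u,w\}$ is labeled, $u$ has a neighbor with label $1$. When $\{v,w\}$ is labeled, $v$ has none. Their colors thus differ after round one, and in all later rounds because $c_{t+1}$ contains $c_t$. ∎

### A.3 Proof of Theorem 7

(a) Steps 1 and 2 do not require $i$ to lie in the labeled set. They give
$$\mathrm{GNN}(S,A^{(P)})\leftrightarrow\{\!\{[i,P,A]\mid i\in S\}\!\}.$$
Permuting $(P,S,A)$ leaves this multiset unchanged. Exactly one of its members consists of triples with $i\notin P$. Applying $(i,P,A)\mapsto(P,P\cup\{i\},A)$ to that member recovers $[P,S,A]$.

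(b) By (a) and injectivity of AGG, the pooled output is a renaming of
$$\{\!\{[P,S,A]\mid P\subseteq S,\ |P|=|S|-1\}\!\}.$$
Apply Step 3 with $P$ in place of $i$. ∎

### A.4 Proof of Corollary 8

An isomorphism of incidence graphs preserves the added bit. It is therefore exactly a pair of bijections, on nodes and on hyperedges, that preserves incidence and features. So $(S,IG_H)\simeq(S',IG_{H'})$ if and only if $(S,H)\simeq(S',H')$. Apply Theorem 4 or Theorem 6. ∎
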